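# BIAS OPTIMALITY FOR MULTICHAIN MARKOV DECISION PROCESSES BY A MINIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Zhang (2005) proved that policy iteration in a finite multichain Markov decision process (MDP), started at a gain-optimal policy, reaches a bias-optimal policy in finitely many steps. This paper gives a short, self-contained proof of that theorem. One subtracts the evaluation equations of two policies and reads the result at a state where the difference of their evaluations is lexicographically smallest. This step gives monotonicity, the absence of cycling, and optimality at termination. The proof uses no discounting, no series expansion, and no distinction between recurrent and transient states. It covers periodic chains and extends directly to biases of every order.

**Keywords:** Markov decision processes, Bias optimal, Policy iteration, Lexicographic order

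## 1. INTRODUCTION

Policies with the same long-run average reward, or gain, can earn different amounts before they reach steady state. The bias measures this difference, and a bias-optimal policy maximizes it among the gain-optimal policies. The main result of (Cao & Zhang, 2005), their Theorem 4, says that policy iteration finds such a policy in every finite multichain MDP.

There are two standard routes to results of this kind. The first passes through discounting (Blackwell, 1962; Veinott, 1966; Miller & Veinott, 1969; Veinott, 1969; Puterman, 1994, Chapter 10). One proves a comparison theorem for discounted values, expands those values in the interest rate, and translates between lexicographic signs of coefficients and signs at small interest rates. Veinott's comparison vectors are still used in recent work (Allamigeon et al., 2026). A variant works in an ordered field of rational functions (Hordijk, Dekker & Kallenberg, 1985). The second route avoids discounting (Cao & Guo, 2004; Cao & Zhang, 2005, 2008). One derives explicit formulas for the differences of the gains, the biases and the bias offsets, and finds their signs by treating recurrent and transient states separately.

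This paper simplifies the proof in two ways. First, it never solves for the difference between two policies. The sign of that difference is read off at a single state (Lemma 1), which replaces both the passage through discounting and the analysis of recurrent states. Second, it assumes no theory of gain optimality. The first optimality equation, which Cao and Zhang take from the literature, follows from the same lemma.

The theorems themselves are known, and several ingredients are borrowed. Lexicographic improvement comes from Veinott and Miller. The auxiliary vector $u$ below also appears in the anti-cycling proof of Cao and Zhang. Schweitzer (1982) used lexicographic maximization of the return vector to solve MDP functional equations. Examining an extremal state is the usual proof of a discrete maximum principle. The step offered as new, to the best of my knowledge, is to apply that argument to all the undiscounted evaluation equations at once, in the lexicographic order.

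Section 2 gives the definitions, and Section 3 compares two policies. Section 4 proves the main theorem. Section 5 treats higher-order biases, and Section 6 concludes.

## 2. FUNDAMENTAL THEORY

The state space $S$ is finite, and each state $i$ has a finite nonempty action set $A_i$. Action $a\in A_i$ earns a real reward $r(i,a)$ and leads to state $j$ with probability $p_a(i,j)$. Let $D=\prod_i A_i$ be the set of stationary deterministic policies. Policy $d$ has transition matrix $P_d$ and reward vector $r_d$. Nothing is assumed about chain structure or periodicity.

The definitions of gain and bias rest on two standard facts about a stochastic matrix $P$ (Puterman, 1994, Appendix A). Their proofs are recalled for completeness.

(i) *The averages $M_N=\frac1N\sum_{n=0}^{N-1}P^n$ converge to a matrix $P^*$, and $PP^*=P^*P=P^*P^*=P^*$.* Indeed, the $M_N$ are bounded and $(I-P)M_N=M_N(I-P)\to0$, so every limit point $Q$ satisfies $PQ=QP=Q$. Hence any two limit points satisfy $Q=QQ'=Q'$.

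(ii) *If $P^*b=0$, then the system $(P-I)x=b$, $P^*x=0$ has exactly one solution.* Indeed, $P-I$ maps $\ker P^*$ into itself. It is injective there, because $Px=x$ implies $x=P^*x$.

The *gain* of $d$ is $\eta_d=P_d^*r_d$. By (ii), the *bias* $g_d$, the *bias offset* $w_d$ and one further vector $u_d$ are defined in turn by $P_d^*g_d=P_d^*w_d=P_d^*u_d=0$ and the last three of the *evaluation equations*

$$
\begin{aligned}
(P_d-I)\eta_d&=0,\\
r_d+(P_d-I)g_d&=\eta_d,\\
(P_d-I)w_d&=g_d,\\
(P_d-I)u_d&=w_d.
\end{aligned}\tag{1}
$$

The first equation follows from (i). The algorithm never computes $u_d$, which serves only to rule out cycling.

For real vectors on $S$, the symbol $\ge$ is componentwise. Policy $d$ is *gain optimal* if $\eta_d\ge\eta_h$ for all $h\in D$. These policies form the set $D_{-1}$, and their common gain is $\eta^*$. Policy $d\in D_{-1}$ is *bias optimal* if $g_d\ge g_h$ for all $h\in D_{-1}$.

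For $x,y\in\mathbb R^k$, write $x>_Ly$ if $x\neq y$ and the first nonzero coordinate of $x-y$ is positive. Write $x\ge_Ly$ if $x>_Ly$ or $x=y$. This *lexicographic order* is total. The relation $\ge_L$ is preserved by addition, by multiplication by nonnegative numbers, and by deletion of the last coordinate.

## 3. BIAS COMPARISON

The proof rests on the following minimum principle.

**Lemma 1.** Let $P=[p(i,j)]$ be a stochastic matrix on $S$, and let $k\ge2$. Suppose that $f,t:S\to\mathbb R^k$ satisfy

$$
t(i)+\sum_{j\in S}p(i,j)\,[f(j)-f(i)]=\big(0,f_1(i),\dots,f_{k-1}(i)\big),\qquad i\in S.\tag{2}
$$

If $t(i)\ge_L0$ for all $i$, then $(f_1(j),\dots,f_{k-1}(j))\ge_L0$ for all $j$. The same holds with both inequalities reversed.

*Proof.* Choose $i$ with $f(i)$ lexicographically smallest. Every term on the left of (2) is then $\ge_L0$, so $(f_1(i),\dots,f_{k-1}(i))\ge_L0$. Since $f(j)\ge_Lf(i)$, the same is true at every $j$. For the reversed inequalities, use $-f$ and $-t$. □

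Now take any two policies $d$ and $h$. Put $\Delta\eta=\eta_h-\eta_d$, and define $\Delta g,\Delta w,\Delta u$ likewise. Subtracting (1) for $d$ from (1) for $h$ gives

$$
\begin{aligned}
\big[(P_h-P_d)\eta_d\big]+(P_h-I)\Delta\eta&=0,\\
\big[r_h-r_d+(P_h-P_d)g_d\big]+(P_h-I)\Delta g&=\Delta\eta,\\
\big[(P_h-P_d)w_d\big]+(P_h-I)\Delta w&=\Delta g,\\
\big[(P_h-P_d)u_d\big]+(P_h-I)\Delta u&=\Delta w.
\end{aligned}\tag{3}
$$

This is (2) with $k=4$, $P=P_h$, $f=(\Delta\eta,\Delta g,\Delta w,\Delta u)$, and $t$ formed from the four brackets. The first three lines alone are (2) with $k=3$.

Define the triples

$$
v_d(i)=\big(\eta_d(i),g_d(i),w_d(i)\big),
$$

$$
T_d(i,a)=\big(0,\;r(i,a)-r_d(i),\;0\big)+\sum_{j\in S}\big[p_a(i,j)-p_{d(i)}(i,j)\big]v_d(j).\tag{4}
$$

At state $i$, the first three brackets in (3) form the *test vector* $T_d(i,h(i))$.

**Theorem 1.** Let $d,h\in D$.

(a) If $T_d(i,h(i))\le_L0$ for all $i$, then $(\eta_h(i),g_h(i))\le_L(\eta_d(i),g_d(i))$ for all $i$.

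(b) If $h\ne d$, and $T_d(i,h(i))>_L0$ whenever $h(i)\ne d(i)$, then $v_h(i)\ge_Lv_d(i)$ for all $i$, and $v_h\ne v_d$.

*Proof.* (a) Apply Lemma 1 to the first three lines of (3).

(b) Where $h(i)=d(i)$, all four brackets in (3) vanish. At every other state the first three already make $t(i)>_L0$, whatever the fourth may be. Lemma 1 with $k=4$ therefore gives $v_h(i)\ge_Lv_d(i)$ for all $i$. If $v_h=v_d$, the first three lines of (3) would give $T_d(i,h(i))=0$ for all $i$, contrary to the hypothesis. □

## 4. POLICY ITERATION ALGORITHM

Part (a) of Theorem 1 gives the sufficient condition for bias optimality (Cao & Zhang, 2005, Theorem 2).

**Theorem 2.** A policy $d\in D$ is bias optimal if

$$
T_d(i,a)\le_L0\qquad\text{for all } i\in S,\ a\in A_i.\tag{5}
$$

*Proof.* Theorem 1(a) applies to every $h\in D$. It gives $\eta_h\le\eta_d$, and it gives $g_h\le g_d$ when $\eta_h=\eta_d$. □

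By (1), and since $T_d(i,d(i))=0$, condition (5) is a restatement of the three nested *bias optimality equations*

$$
\begin{aligned}
\eta_d(i)&=\max_{a\in A_i}\sum_jp_a(i,j)\eta_d(j),\\
\eta_d(i)+g_d(i)&=\max_{a\in B_i}\Big\{r(i,a)+\sum_jp_a(i,j)g_d(j)\Big\},\\
g_d(i)+w_d(i)&=\max_{a\in C_i}\sum_jp_a(i,j)w_d(j).
\end{aligned}
$$

Here $B_i$ consists of the actions for which the first coordinate of $T_d(i,a)$ vanishes, and $C_i$ of those for which the first two vanish.

For $d\in D_{-1}$ we have $B_i=\{a\in A_i:\sum_jp_a(i,j)\eta^*(j)=\eta^*(i)\}$. Cao and Zhang accept $a\in B_i$ as an improvement on $d(i)$ if it has a larger value of $r(i,a)+\sum_jp_a(i,j)g_d(j)$, or if it ties in that quantity and has a larger value of $\sum_jp_a(i,j)w_d(j)$. Their set of improving actions is therefore exactly

$$
A_d(i)=\{a\in B_i:\ T_d(i,a)>_L0\}.\tag{6}
$$

Their *Bias Optimality Policy Iteration Algorithm* is the following.

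1. Take any $d_0\in D_{-1}$ and put $n=0$.
2. (Policy evaluation) With $d=d_n$, solve $r_d+(P_d-I)g=\eta^*$, $(P_d-I)w=g$ and $P_d^*w=0$.
3. (Policy improvement) At each state $i$, choose any $d_{n+1}(i)\in A_{d_n}(i)$ if this set is nonempty. Otherwise keep $d_{n+1}(i)=d_n(i)$.
4. Stop if $d_{n+1}=d_n$. Otherwise increase $n$ by one and go to step 2.

The equations in step 2 force $P_d^*g=0$, so for $d\in D_{-1}$ their unique solution is $(g_d,w_d)$. Since $d(i)\notin A_d(i)$, the algorithm stops exactly when all the sets (6) are empty.

The main theorem (Cao & Zhang, 2005, Theorem 4) now follows.

**Theorem 3.** For every $d_0\in D_{-1}$ and all choices in step 3, the iterates are gain optimal and their biases are nondecreasing. The algorithm stops after at most $|D_{-1}|$ iterations, at a policy that satisfies (5) and is bias optimal.

*Proof.* Suppose that $d=d_n$ is gain optimal and $h=d_{n+1}\ne d$. By (6), Theorem 1(b) applies. It gives $\eta_h\ge\eta_d=\eta^*$, so $\eta_h=\eta^*$, and hence $g_h\ge g_d$. It also gives

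$$
\sum_{i\in S}v_h(i)>_L\sum_{i\in S}v_d(i).
$$

Thus the iterates stay in the finite set $D_{-1}$ and never return to a policy they have left. This proves termination and the bound.

Let $d$ be the final policy, and suppose that $T_d(i,a)>_L0$ for some $i$ and $a$. Let $h$ use $a$ at $i$ and agree with $d$ elsewhere. Theorem 1(b) gives $\Delta\eta\ge0$, so $\Delta\eta=0$ because $d$ is gain optimal. The first line of (3) now shows that $a\in B_i$. Hence $a\in A_d(i)$, which is impossible at termination. So (5) holds, and $d$ is bias optimal by Theorem 2. □

The existence of a starting policy need not be assumed. Choose $d\in D$ with $\sum_iv_d(i)$ lexicographically largest. Theorem 1(b), applied to a change at one state, shows that $d$ satisfies (5). By Theorem 2, $D_{-1}$ is nonempty.

## 5. THE HIGHER-ORDER CASE

Lemma 1 allows any number of coordinates, so the same argument gives the higher-order form of policy iteration (cf. Veinott, 1969; Cao & Zhang, 2008). This section is not needed for Theorem 3.

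Put $g_d^{(-1)}=\eta_d$ and $g_d^{(0)}=g_d$. For $m\ge0$, use (ii) to define $g_d^{(m+1)}$ by

$$
(P_d-I)g_d^{(m+1)}=g_d^{(m)},\qquad P_d^*g_d^{(m+1)}=0.
$$

Fix $q\ge-1$ and redefine $v_d=(g_d^{(-1)},\dots,g_d^{(q+1)})$. Define $T_d$ by (4), with the reward difference in the second of its $q+3$ coordinates.

**Theorem 4.** Start from any policy. As long as the current policy $d$ has an action with $T_d(i,a)>_L0$, switch to such actions at one or more states. The procedure stops after finitely many steps. Its final policy maximizes $(g_h^{(-1)}(i),\dots,g_h^{(q)}(i))$ lexicographically over $h\in D$, simultaneously for all $i$.

*Proof.* Subtracting the evaluation equations of $d$ and $h$ through order $q+2$ gives (2) with $k=q+4$. The first $q+3$ coordinates of $t(i)$ are $T_d(i,h(i))$. If $h$ succeeds $d$, then $t(i)=0$ at unchanged states and $t(i)>_L0$ at changed ones. Lemma 1 gives $v_h(i)\ge_Lv_d(i)$ for all $i$, and equality everywhere would force $T_d(i,h(i))=0$ everywhere. Hence $\sum_iv_d(i)$ strictly increases at each step, and the procedure stops.

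The final policy $d$ has $T_d(i,h(i))\le_L0$ for all $i$ and all $h\in D$. Lemma 1 with $k=q+3$ gives the claimed optimality. □

## 6. CONCLUSION

The difference of the evaluation equations of two policies obeys a lexicographic minimum principle. With four equations, the principle shows that policy iteration cannot cycle. With three, it shows that the final policy is bias optimal.

The shift of coordinates on the right of (2) plays the role that multiplication by the interest rate plays in the proofs of Miller and Veinott. Those proofs obtain the required sign by expanding the discounted values and using the nonnegativity of the discounted resolvent. Here the sign comes from the fact that a finite totally ordered set has a least element. This is also the limit of the method: on an infinite state space the minimum need not be attained, and a further argument would be required.
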